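\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\ba}{\bar a}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tbx}{\tilde{\mathbf{x}}}
\newcommand{\Slab}{\mathsf{Slab}}

\title{Beyond RANSAC: Linear Prediction with Arbitrary Outliers\\
and Arbitrary Test Examples in Subexponential Time}
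\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for linear regression in $\R^d$ when a constant fraction of the
labels are arbitrary and nothing is assumed about the distribution of the examples. For
every fixed $\eps>0$ it runs in time $2^{\tO(d^{0.96})}$. If some linear function fits an
$\alpha$ fraction of the labels to within $\theta$, then our predictor fits an
$\alpha-\eps$ fraction to within $O_\eps(\theta)$. In particular, exact fits remain exact.
Random sample consensus needs about $\alpha^{-d}$ trials for this task, and to our
knowledge no algorithm with exponent $d^{1-\Omega(1)}$ was known. In the same time, and
without an empirical risk minimization oracle, we obtain a selective predictor that
withstands both corrupted training labels and arbitrary adversarial test examples. Given
$2^{\tO(d^{0.96})}$ points, we can also recover every subspace that contains a constant
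fraction of them in general position. All three results come from one theorem about
unlabeled data: one can list $2^{\tO(d^{0.96})}$ subsets of a sample so that, for every
hyperplane, some of the listed subsets isolate almost all points near it.
\end{abstract}

\section{Introduction}

Suppose we wish to predict a real label $y$ from $x\in\R^d$. A linear function explains
$90\%$ of the training labels, and the other $10\%$ were written by an adversary. After
training, the adversary also supplies the examples on which we are tested. For instance,
a service that estimates prices from listings is trained on prices that some sellers have
falsified, and is later queried on listings designed to fool it.

Goldwasser, Kalai, Kalai and Montasser \cite{GKKM} showed what can be promised against
arbitrary test examples. The learner looks at the unlabeled test set and rejects part of
it. It makes few errors on the remainder, and it seldom rejects an example drawn from the
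training distribution. Their algorithm, Rejectron, reduces this goal to empirical risk
minimization (ERM). For linear prediction with outliers, ERM means finding the hyperplane
that passes near the most points. The classical method is RANSAC \cite{FB81}: draw $d$
examples, hope that none is an outlier, and repeat. This takes $2^{\Theta(d)}$ trials,
however many examples are available.

Faster robust estimators rely on assumptions about the distribution of $x$. Such
assumptions are of no use inside Rejectron, which calls its oracle on a mixture of
training examples and examples chosen by the adversary. So the basic question is:
\emph{Can a constant fraction of outliers be removed in less than exponential time, for
every distribution?}

Over a large finite field, the corresponding problem is the decoding of random linear
codes, for which only exponential algorithms are known. Any improvement must therefore
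use the geometry of the reals, and there are two obstacles to doing so. First, the
hyperplane may be invisible to low-order moments. Second, the distances of the outliers
from the hyperplane may be spread over $d$ very different scales. Normalizing the data
then exposes only the largest scale, which holds about a $1/d$ fraction of the points.
Spending even one guess per scale costs $2^{\Omega(d)}$. We overcome both obstacles.

\paragraph{What is not achieved.} Our algorithms are not polynomial and are not meant for
practical use. They need subexponentially many examples, the accuracy $\eps$ is a fixed
constant, and the predictor is in general not linear. We do not believe that the exponent
$0.96$ is optimal.

\subsection{Outlier model and guarantees}

For a distribution $\mu$ over pairs $(x,y)$ and a tolerance $\theta\ge0$, let
\[
\err^\theta_\mu(h)=\Pr_{(x,y)\sim\mu}\bigl[|h(x)-y|>\theta\bigr],
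\qquad
\opt^\theta_\mu=\min_{w\in\R^d}\err^\theta_\mu(x\mapsto w\cdot x).
\]
Theorem~\ref{thm:reg} finds, in time $2^{\tO(d^{0.96})}$, a predictor $h$ with
\[
\err^{C\theta}_\mu(h)\le\opt^\theta_\mu+\eps,
\]
where $C$ depends only on $\eps$. The outliers may be a majority. The only requirement on
$\mu$ is that examples have polynomially many bits. Three further results accompany this
one.

\paragraph{Arbitrary test examples.} Suppose $\err_\mu^\theta(w)\le\eta$.
Theorem~\ref{thm:pq} gives a selective predictor whose error on adversarial test examples
and whose rate of false rejections are both $O(\sqrt{\eta+\eps})$. This is the form of the
semi-agnostic guarantee in \cite{GKKM}, where the square root is also shown to be
necessary. No oracle is needed.

\paragraph{Subspace recovery.} Theorem~\ref{thm:rsr} recovers exactly, from a large enough
point set, every subspace that contains an $\eps$ fraction of the points in general
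position. The subspace may have any dimension, and the other points are arbitrary.

\paragraph{Redaction without labels.} Theorem~\ref{thm:main} is the source of the other
results. From a list of vectors alone, it computes a subexponential family of subsets
that can separate the points near any hyperplane from the points far from it.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:setup} describes the test model
and the protocols from which our algorithm is built. Section~\ref{sec:main} states the
algorithms and theorems. Complete proofs are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Selective prediction under distribution shift.} The test model and the
rejection loop of Figure~\ref{fig:alg} are from \cite{GKKM}, where labels are binary.
Kalai and Kanade \cite{KK21} showed that the realizable binary problem is computationally
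equivalent to reliable learning. Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV26}
showed that it is also equivalent to distribution-free testable learning with distribution
shift. Goel, Shetty, Stavropoulos and Vasilyan \cite{GSSV24} dispense with the oracle for
structured training distributions such as the Gaussian.

\paragraph{Robust regression and subspace recovery.} Approximately maximizing the number
of satisfied linear equations is NP-hard \cite{GR09}. Polynomial-time estimators are known
when the covariates are certifiably hypercontractive \cite{KKM18} or, for a minority of
inliers, certifiably anti-concentrated \cite{KKK19,RY20,BK21}. The closest work without
such assumptions is that of Hardt and Moitra \cite{HM13}. Under a general position
condition, they recover a $k$-dimensional subspace in polynomial time when it holds more
than a $k/d$ fraction of the points. They also give evidence of hardness below this
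threshold, based on small set expansion. For a hyperplane, their algorithm tolerates a
$1/d$ fraction of outliers.

\paragraph{Subexponential distribution-free learning.} Noisy parities can be learned in
time $2^{O(d/\log d)}$ \cite{BKW03}, even agnostically and under arbitrary distributions
\cite{KMV08}. These methods depend on collisions over a small field. Alman, Patel and
Servedio \cite{APS26} learn functions of a constant number of halfspaces in time
$2^{\tO(\sqrt d)}$ from noiseless labels, and \cite{Comp27} studies agnostic learning of
compositions of halfspaces. Both concern binary labels. Like \cite{APS26}, we guess a
short random sketch of the unknown vector. They need one region in which the linear form
is large. We need to cover almost all of the set where it is tiny.

\paragraph{Low-rank matrices.} Lovett \cite{Lov16} and Singer and Sudan \cite{SS21} ask
how large a complete bipartite subgraph a dense point--hyperplane incidence graph must
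contain; see also \cite{HMST24}. Those are existence questions about exact incidences with
a known set of hyperplanes. In our setting the hyperplane is unknown, incidences are
approximate, and the sets must be computed.

\paragraph{Borrowed techniques.} The Gaussian channel of Appendix~\ref{app:one} is Eldan's
stochastic localization \cite{Eld13}, in the form given by El Alaoui and Montanari
\cite{EM22}. The way we use its cumulants resembles tensor power iteration. We also use
barycentric spanners \cite{AK08}, an entropy version of partitions with low crossing
number \cite{CW89}, rejection sampling to simulate a channel \cite{HJMR10}, and $L_1$
regression \cite{KKMS08}. Step 2 of Figure~\ref{fig:alg} follows the outcome
indistinguishability approach to loss minimization \cite{GHKRW23}.

\section{Preliminaries and notation}\label{sec:prelim}

All inputs are rational numbers with at most $d^{O(1)}$ bits, for an arbitrary fixed
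polynomial. We write $X$ for the resulting finite domain of examples. The accuracy $\eps$
is fixed and $d$ is sufficiently large. Constants in $O(\cdot)$, $\Omega(\cdot)$ and
$\mathrm{poly}(\cdot)$ may depend on $\eps$ and on that polynomial, and $\tO$ hides powers
of $\log d$. Algorithms may use real arithmetic, including square roots and exponentials,
and may draw Gaussians. This is needed only in Appendix~\ref{app:one}.

A \emph{population} is a finite list of vectors with positive weights summing to $1$. A
sublist, or \emph{cell}, is a population under the normalized weights. A random cell of a
partition is the cell of a random point. Entropy $H$ and mutual information $I$ are in
nats.

\section{Learning with guided redaction}\label{sec:setup}

\subsection{Arbitrary test examples}

We use the transductive model of \cite{GKKM} with real labels. Let $P$ be the marginal of
$\mu$ on $X$. The learner receives iid examples from $\mu$ and publishes $h$. A clean test
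set $\bz\sim P^n$ is drawn. An adversary who has seen everything so far replaces it by any
$\tbx\in X^n$. The learner sees $\tbx$ and chooses the set $S\subseteq X$ on which it will
predict. Its error with respect to $w$ is
\[
\err^\theta_{\tbx}(h|_S,w)=\tfrac1n\bigl|\{i:\tilde x_i\in S\text{ and }
|h(\tilde x_i)-w\cdot\tilde x_i|>\theta\}\bigr|.
\]
Let $\rej_\bz(S)$ be the fraction of $\bz$ outside $S$. For distributions $Q$ and $P$,
define $\err_Q^\theta$ and $\rej_P$ in the same way.

\subsection{Guided partitions}

It is convenient to imagine a guide who knows the hidden vector $w$ and helps us to sort
the points.

\begin{definition}[Guided partition]
A \emph{guided partition of cost $L$} is a protocol with shared random coins between a
guide and a point. Both know the population. The guide also knows $w$, and the point knows
which member of the population it is. They exchange at most $L$ bits, and the transcript
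so far determines who speaks next. Once the coins are fixed, the points with the same
transcript form a cell.
\end{definition}

In all our protocols the point's rule does not depend on $w$. For a sample of $n$ points,
it can be evaluated on any partial transcript in time
$\mathrm{poly}(n)\,2^{\tO(d^{0.96})}$. The guide may be arbitrarily powerful, because it
can be eliminated. Fix the coins and, for each string of at most $L$ bits, list the points
whose replies agree with that string. This gives fewer than $2^{L+1}$ sets, and for every
$w$ they include all cells of the guided partition.

\section{Algorithms and guarantees}\label{sec:main}

\begin{theorem}[Redaction]\label{thm:main}
For every $\eps>0$ there are a constant $C_0$, a bound $L=\tO(d^{0.96})$ and a randomized
algorithm as follows. Given $x_1,\dots,x_n\in X$ with $n\le2^d$, it runs in time
$\mathrm{poly}(n)\,2^L$ and outputs a family $\cF$ of at most $2^L$ subsets of $[n]$. For
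every $w\in\R^d$, one can choose disjoint sets $c\in\cF$, each satisfying
\begin{equation}\label{eq:clean}
\frac1{|c|}\sum_{i\in c}(w\cdot x_i)^2\le C_0,
\end{equation}
so that the expected number of uncovered indices $i$ with $|w\cdot x_i|\le1$ is at most
$\eps n$.
\end{theorem}

We call $x$ an \emph{inlier} if $|w\cdot x|\le1$, and we call a set \emph{clean} if it
satisfies \eqref{eq:clean}. There is no bound on $w$, so the slab of inliers can be
arbitrarily thin.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
First suppose that $|w\cdot x|$ has polynomial range. We show that $\tO(d^{0.8})$ bits
make $w\cdot x$ nearly Gaussian on most cells. Such a cell is either clean or has few
inliers. Let the point reveal a very noisy copy of itself. If this changes the law of
$w\cdot x$, we have made progress. If not, a nonzero higher cumulant of $w\cdot x$
survives in the average posterior cumulant tensor. This tensor has unexpectedly small
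Frobenius norm, so it turns a short sketch of $w$ into a vector that is well correlated
with $w$.

In general, we measure progress by the entropy of $\lfloor\log|w\cdot x|\rfloor$, which is
$O(\log d)$. It is enough to gain $d^{-0.96}$ nats per bit, up to logarithmic factors. The
point privately runs a long process that strips off the largest scales, and the guide
needs few bits to keep it informed of the current scale. If the process stalls, it has
found a heavy layer of polynomial range, and the first argument applies. Otherwise it
passes through many layers. In that case one message from the guide lets the point test
itself against all of them at once. The full proof is in
Appendices~\ref{app:tools}--\ref{app:many}.
\end{proof}

\begin{theorem}[Subspace recovery]\label{thm:rsr}
For every $\eps>0$ there are $L=\tO(d^{0.96})$ and an algorithm that, given $n\le2^d$
points, lists at most $2^L$ subspaces in time $\mathrm{poly}(n)\,2^L$. With probability at
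least $0.99$, the following hold for every subspace $U\subseteq\R^d$.
\begin{enumerate}
\item All but $\eps n$ of the points in $U$ lie in listed subspaces contained in $U$.
\item If $U$ contains at least $2\eps n$ of the points, any $\dim U$ of which are linearly
independent, and if $n\ge d2^L/\eps$, then $U$ is listed.
\end{enumerate}
\end{theorem}

\begin{proof}
List the spans of the sets given by Theorem~\ref{thm:main} with accuracy $\eps/2$. Choose
$w$ that vanishes on $U$ and has $|w\cdot x_i|>\sqrt{C_0n}$ for each $x_i\notin U$. Clean
sets then lie in $U$, so the first claim holds for $U$ with probability at least $1/2$. It
suffices to consider the at most $(n+1)^d$ subspaces spanned by input points. Pooling
$O(d\log n)$ independent runs handles all of them, and we enlarge $L$ accordingly. In the
second claim, some listed subspace of $U$ contains at least $\eps n2^{-L}\ge d$ points, so
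it equals $U$.
\end{proof}

To predict, we must also deal with examples whose labels we have not seen. The next lemma
replaces the ERM oracle. For a distribution over vectors $x$ with bits $\ell$, let
\[
\gap_C(w)=\Pr[\ell=1,\ |w\cdot x|>1]+\Pr[\ell=0,\ |w\cdot x|<C].
\]

\begin{lemma}[Slab learner]\label{lem:slab}
For every $\eps>0$ there are a constant $C$ and an algorithm $\Slab$ that uses
$2^{\tO(d^{0.96})}\mathrm{polylog}(1/\delta)$ time and examples. For every distribution,
with probability $1-\delta$ it returns a classifier $g$ with
$\Pr[g(x)\ne\ell]\le\min_w\gap_C(w)+\eps$. The classifier is specified by
$2^{\tO(d^{0.96})}$ stored examples and one of $O(\log(1/\delta))$ random tapes, which are
drawn independently of the data.
\end{lemma}

\begin{figure}[t]
\hrule\smallskip
$\mathsf{Regress}(\mu,\theta,\eps)$:
\begin{enumerate}\itemsep0em
\item Apply Theorem~\ref{thm:main} to samples of vectors $(x,y)$. Let $w_1,\dots,w_N$ be
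least-squares fits to the sets obtained. Let $j^*(x,y)$ be the first $j$ with
$|w_j\cdot x-y|\le\theta_1$, or $0$ if there is none.
\item Let $\pi(\cdot\mid x)$ be uniform on $\{0,\dots,N\}$. Repeat:
\begin{enumerate}\itemsep0em
\item Use $\Slab$ to find $g$ that tells $(x,w_{j^*}\cdot x)$ from $(x,w_j\cdot x)$ with
$j\sim\pi(\cdot\mid x)$. Put $\phi_1(x,j)=\mathbf 1[j\ne0]\,g(x,w_j\cdot x)$.
\item Let $h(x)$ be the value $w_i\cdot x$ for which
$W(x)=\{j\ne0:|w_j\cdot x-w_i\cdot x|\le2C\theta_2\}$ has the most mass under
$\pi(\cdot\mid x)$. Put $\phi_2(x,j)=\mathbf 1[j\notin W(x)]$.
\item Estimate $\adv(\phi)=\E\phi(x,j^*)-\E\phi(x,j)$ for $\phi=\phi_1,\phi_2$. If an
estimate is at least $3\eps$, multiply $\pi$ by $e^{\eps\phi}$ and normalize. Otherwise
return $h$.
\end{enumerate}
\end{enumerate}
$\mathsf{Select}(h,\mathbf x,\tbx,\eps,\Lambda)$: Let $S_1=X$. For $t=1,2,\dots$:
\begin{enumerate}\itemsep0em
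\item Writing $g(x)$ for $g(x,h(x))$, use $\Slab$ to find $g_t$ with a large score
\[s_t(g)=\Pr_{x\in\tbx}[x\in S_t,\ g(x)=0]-\Lambda\Pr_{x\in\mathbf x}[g(x)=0].\]
\item If $s_t(g_t)\le\eps$, return $S_t$. Otherwise let $S_{t+1}=\{x\in S_t:g_t(x)=1\}$.
\end{enumerate}
\hrule
\caption{The regression and selection algorithms. Here $\theta_1=\theta\sqrt{C_0/\eps}$,
$\theta_2=\theta+\theta_1$, and $C$ is the constant of Lemma~\ref{lem:slab}. The
distributions given to $\Slab$ are specified in Appendix~\ref{app:learn}.
$\mathsf{Select}$ is Rejectron \cite{GKKM} with $\Slab$ in place of ERM.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Regression with arbitrary outliers]\label{thm:reg}
For every $\eps>0$ there are a constant $C$ and an algorithm as follows. Given
$\theta\ge0$ and iid examples from any $\mu$, it runs in time $2^{\tO(d^{0.96})}$ and,
with probability at least $0.99$, returns $h$ with
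\[
\err_\mu^{C\theta}(h)\le\opt_\mu^\theta+\eps .
\]
The predictor $h$ can be evaluated within the same time bound.
\end{theorem}

\begin{theorem}[Arbitrary test examples]\label{thm:pq}
For fixed $\eps>0$ and $\Lambda\ge1$ there are a constant $C$, a sample size
$n=2^{\tO(d^{0.96})}$ and a $\mathrm{poly}(n)$-time learner that takes $\theta$, $2n$
training examples and $n$ test examples, with the following guarantee. If
$\err_\mu^\theta(w)\le\eta$, then against every adversary, with probability at least
$0.98$,
\[
\err_{\tbx}^{C\theta}(h|_S,w)\le2\Lambda\eta+\eps,
\qquad
\max\{\rej_\bz(S),\rej_P(S)\}\le\frac1\Lambda+\eps .
\]
If $\tbx\sim Q^n$ for a fixed distribution $Q$, the first bound also holds for
$\err_Q^{C\theta}(h|_S,w)$.
\end{theorem}

Taking $\Lambda=\max\{1,(\eta+\eps)^{-1/2}\}$ makes both rates $O(\sqrt{\eta+\eps})$.

\section{Conclusions}

Fitting a linear function through a constant fraction of outliers does not require
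exponential time, even when the covariates are adversarial. As a result, the guarantees of
\cite{GKKM} against arbitrary test examples are available for linear prediction in
subexponential time. Three questions remain. Can the exponent be lowered to $1/2$ or
below? How small can $\eps$ be as a function of $d$? Is subexponential time possible with
polynomially many examples?

\section*{Broader Impact}

This work is theoretical. An example that disagrees with a linear trend need not be
corrupt, and it may belong to a group that the trend describes poorly. Our bounds control
the total rates of error and rejection. They say nothing about who bears them.

\appendix

\section{From redaction to learning}\label{app:learn}

This appendix assumes Theorem~\ref{thm:main}. We prove each result with $O(\eps)$ in place
of $\eps$, which suffices after rescaling.

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
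Let $C=\sqrt{C_0/\eps}$. Take $m$ labeled and $m$ unlabeled vectors, shuffle them, and
compute $\cF$ from the $2m$ vectors. Let $V$ be the span of the indicators of the sets in
$\cF$. By linear programming, find $p\in V$ minimizing $\sum|p_i-\ell_i|$ over the labeled
half. Then threshold $p$ so as to make the fewest mistakes on that half. A uniformly
random threshold in $[0,1]$ errs at $i$ with probability at most $|p_i-\ell_i|$, so the
number of mistakes is at most the optimum of the program.

Fix $w$, and let $f\in V$ be the indicator of the union of its clean sets. If
$f_i\ne\ell_i$, then $i$ is counted in $\gap_C(w)$, or is an uncovered inlier, or lies in
a clean set and has $|w\cdot x_i|\ge C$. By Markov's inequality, the last kind make up at
most an $\eps$ fraction. So the expected training error is at most $\gap_C(w)+2\eps$.

Given the shuffled list and $\cF$, the labeled half is a uniformly random half. Thresholds
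of functions in $V$ have VC dimension at most $2^L+1$. By uniform convergence over this
split, for $m=2^L\mathrm{poly}(L)$ the expected error on the other half is at most
$\gap_C(w)+3\eps$.

The classifier $g$ stores the $m$ labeled vectors, $m-1$ unlabeled vectors and a random
tape. On input $x$ it runs the above procedure with $x$ as the last unlabeled vector. By
symmetry, its expected error obeys the same bound. By Markov's inequality, its error is at
most $\gap_C(w)+4\eps$ with probability $\Omega(\eps)$. Build $O(\log(1/\delta))$
independent classifiers and select one on a validation sample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $w$ be optimal and let $\alpha=1-\opt^\theta_\mu$. Least-squares fits can be taken to
have $\mathrm{poly}(d)$ bits. Hence all quantities that are compared with a multiple of
$\theta$ come from a finite set, and the case $\theta=0$ is the same as the case of a
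sufficiently small $\theta>0$. So assume $\theta>0$.

\emph{Step 1.} Apply Theorem~\ref{thm:main} to the linear form
$(x,y)\mapsto(y-w\cdot x)/\theta$. On a clean set the least-squares fit has mean squared
residual at most $C_0\theta^2$, so it is within $\theta_1$ on a $1-\eps$ fraction of that
set. The event $j^*\ne0$ is a union of $N$ slabs, and such unions have VC dimension
$O(dN\log N)$. With a sample of size $2^{\tO(d^{0.96})}$, the $\mu$-mass of inliers with
$j^*=0$ therefore has expectation at most $3\eps$. Pooling the fits from ten independent
runs makes it at most $6\eps$ with probability $0.999$. Then
\begin{equation}\label{eq:cand}
\Pr\bigl[j^*\ne0,\ |w_{j^*}\cdot x-w\cdot x|\le\theta_2\bigr]\ge\alpha-6\eps .
\end{equation}

\emph{Termination of Step 2.} Estimate each advantage to within $\eps$. An update then has
$\adv(\phi)\ge2\eps$. Since $e^{\eps\phi}\le1+(\eps+\eps^2)\phi$, it lowers
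$\E[-\ln\pi(j^*\mid x)]$ by at least $\eps\adv(\phi)-\eps^2\ge\eps^2$. This potential is
nonnegative and starts at $\ln(N+1)$. So there are $O(d)$ rounds, and all estimates and
calls to $\Slab$ can be made to succeed together with probability $0.999$. To evaluate
$\pi(\cdot\mid x)$, replay the rounds on all $N+1$ indices. At termination, both advantages
are at most $4\eps$.

\emph{Accuracy.} The examples for $\Slab$ are generated as follows. Draw $(x,y)\sim\mu$ and
a fair bit $\ell$. Take the index $j^*(x,y)$ if $\ell=1$, and an index from
$\pi(\cdot\mid x)$ if $\ell=0$. If the index $i$ is nonzero, output $(x,w_i\cdot x)$ with
the bit $\ell$. Otherwise output the zero vector with a fresh fair bit.

Let $p=\Pr[j\ne0,\ |w_j\cdot x-w\cdot x|<C\theta_2]$, where $j\sim\pi(\cdot\mid x)$. There
is a number $e_0$ such that every $g$ has error $e_0-\adv(\phi_1)/2$. By \eqref{eq:cand},
the form $(y-w\cdot x)/\theta_2$ has $\gap_C$ at most $e_0-(\alpha-6\eps-p)/2$. So
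Lemma~\ref{lem:slab} gives $\adv(\phi_1)\ge\alpha-p-8\eps$, and at termination
$p\ge\alpha-12\eps$.

For fixed $x$, any two candidate values counted in $p$ are within $2C\theta_2$ of each
other. Hence $\Pr[j\in W(x)]\ge p$. Since $\adv(\phi_2)\le4\eps$, we get
$\Pr[j^*\in W(x)]\ge\alpha-16\eps$. On this event,
$|h(x)-y|\le2C\theta_2+\theta_1=O(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pq}]
Compute $h$ from the first $n$ training examples, and run $\mathsf{Select}$ with the other
$n$ as $\mathbf x$. By Theorem~\ref{thm:reg} and the triangle inequality, there is
$\theta_3=O(\theta)$ with $\Pr_P[|h(x)-w\cdot x|>\theta_3]\le2\eta+\eps$. With high
probability, the corresponding fraction of $\mathbf x$ is at most $2\eta+2\eps$. If
$\theta=0$, we instead take $\theta_3>0$ so small that $C\theta_3$ is below every nonzero
value of $|h(x)-w\cdot x|$ on $X$. The algorithm does not use $\theta_3$.

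In round $t$, generate an example for $\Slab$ as follows. With probability
$\Lambda/(1+\Lambda)$, output $(x,h(x))$ with bit $1$ for a random $x$ in $\mathbf x$.
Otherwise pick a random $x$ in $\tbx$. Output $(x,h(x))$ with bit $0$ if $x\in S_t$, and
the zero vector with a fair bit if not. The error of $g$ is a constant minus
$s_t(g)/(1+\Lambda)$. Comparing with the form $(y-w\cdot x)/\theta_3$ gives
\[
s_t(g_t)\ge\Pr_{x\in\tbx}\bigl[x\in S_t,\ |h(x)-w\cdot x|\ge C\theta_3\bigr]
-\Lambda(2\eta+2\eps)-(1+\Lambda)\eps .
\]
At termination this is the error bound.

The rest follows the analysis of Rejectron. Each earlier round rejects more than an $\eps$
fraction of $\tbx$, so there are at most $1/\eps$ such rounds. Summing $s_t(g_t)>0$ over
them gives $\Lambda\rej_{\mathbf x}(S)\le1$. Now condition on $h$ and on the random tapes,
which are independent of $\mathbf x$ and $\bz$. Whatever the adversary does, $S$ is
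determined by $m=2^{\tO(d^{0.96})}$ bits, where $m$ does not depend on $n$. Take
$n=O(m/\eps^2)$. By Hoeffding's inequality and a union bound, $\rej_{\mathbf x}$,
$\rej_\bz$ and $\rej_P$ agree to within $\eps$ for all possible $S$. If $\tbx\sim Q^n$, the
same holds for $\err_{\tbx}$ and $\err_Q$.
\end{proof}

\section{Partition lemmas}\label{app:tools}

From now on $a(x)=w\cdot x$. Probabilities include the coins unless we say otherwise. A
\emph{partner} of $x$ is an independent random point from the cell of $x$.

\begin{lemma}[Iteration]\label{lem:iter}
Let $\Phi$ map cells to an interval of length $D$, and call some cells final. Suppose that
on every other cell, one of a fixed finite set of guided partitions has some cost
$\ell\ge1$ and lowers the expectation of $\Phi$ by at least $\ell/\Gamma$. Then a guided
partition of cost $O(\Gamma D\log(1/\beta))$ leaves expected mass at most $\beta$ in cells
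that are not final.
\end{lemma}

\begin{proof}
The guide repeatedly names the protocol for the current cell, and it is run with fresh
coins. Each step costs at most $\Gamma D$. By telescoping, from any cell the expected total
cost for a random point to reach a final cell is at most $\Gamma D$. So each further
$O(\Gamma D)$ bits reach a final cell with probability at least $1/2$.
\end{proof}

We use two lower bounds on the information between a discrete function $Y$ of the point
and a partition $\cP$.
\begin{itemize}
\item[(I1)] Suppose an event about the pair ($Y$, cell) has probability $p$, and has
probability $p'$ when the two are drawn independently. Then $I(Y;\cP)\ge p-2p'$. This is
the Donsker--Varadhan inequality applied to the indicator of the event.
\item[(I2)] Suppose each cell $c$ omits a set of values of $Y$ that has probability $p_c$
in the whole population. Then $I(Y;\cP)\ge\E p_c$, because the law of $Y$ on $c$ has
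divergence at least $-\ln(1-p_c)$ from its overall law.
\end{itemize}

Every finite list in $\R^d$ contains a basis of its span in which all members have
coefficients in $[-1,1]$, namely a basis of maximum volume. A basis with coefficients in
$[-2,2]$ can be found in polynomial time \cite{AK08}. We call the latter a \emph{spanner}.

\begin{lemma}\label{lem:span}
Take a spanner of $m$ iid points. With probability at least $1-d/m$, a fresh point is a
combination of the spanner with coefficients in $[-2d,2d]$.
\end{lemma}

\begin{proof}
Choose a maximum-volume basis of all $m+1$ points, breaking ties at random. By symmetry it
contains the fresh point with probability at most $d/(m+1)$. Otherwise the fresh point is a
combination of at most $d$ of the others, with coefficients in $[-1,1]$.
\end{proof}

\begin{lemma}[Net]\label{lem:net}
Given a population in $\R^k$ with $1\le k\le d+1$, and at most four thresholds, one can
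list $d^{O(k)}$ linear forms in time $d^{O(k)}\mathrm{poly}(n)$. With probability
$1-2^{-d}$, every linear form $f$ has a listed form $f'$ that compares with each threshold
as $f$ does, outside a set of mass $d^{-41}$.
\end{lemma}

\begin{proof}
Sample $d^{44}$ points. These points and the thresholds define an arrangement of
hyperplanes in the space of forms. It has $d^{O(k)}$ faces, which can be enumerated by
linear programming, adding one hyperplane at a time. List one form from each face. The sets
on which two forms compare differently have VC dimension $O(k)$. By the $\eps$-net theorem
\cite{HW87}, with the stated probability the sample meets every such set of mass at least
$d^{-41}$.
\end{proof}

\begin{lemma}[Cut]\label{lem:cut}
A population in $\R^k$ with $k\le d$ can be partitioned, without a guide, into $d^{O(k)}$
cells in time $d^{O(k)}\mathrm{poly}(n)$. For every linear form $\psi$ and threshold $t$,
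a random point $x$ and its partner $x'$ satisfy
\[
\Pr\bigl[\mathbf 1[\psi(x)>t]\ne\mathbf 1[\psi(x')>t]\bigr]\le d^{-40}.
\]
\end{lemma}

\begin{proof}
Append a constant coordinate and apply Lemma~\ref{lem:net} with threshold $0$. Start from
the trivial partition. While some listed halfspace separates $x$ from $x'$ with probability
above $d^{-41}$, split every cell by it. The binary entropy of $p$ is at least $2p(1-p)$,
so each split raises the entropy of the partition by at least $d^{-41}$. After $m$ splits
there are at most $(m+1)^k$ cells. Hence $md^{-41}\le k\ln(m+1)$, and $m\le d^{O(1)}$. At
the end, any halfspace separates $x$ from $x'$ with probability at most
$3d^{-41}+2^{-d}$.
\end{proof}

Put $\ba(x)=\max\{1,|a(x)|\}$ and $\rho=d^{-0.16}$. For a cell $c$, let $M(c)$ be the least
power of two that exceeds every value of $\ba$ on $c$. Let $q(c)$ be the least $q\ge1$ with
$\Pr_c[\ba>q]\le\rho$. Note that $\Pr_c[\ba\ge q(c)]>\rho$. The next lemma removes the
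largest values of $\ba$ without knowing $w$.

\begin{lemma}[Push]\label{lem:push}
Fix $\xi>0$. A cell $c$ can be partitioned, without a guide, into $d^{O(\rho d)}$ cells in
time $d^{O(\rho d)}\mathrm{poly}(n)$. For every $w$, a random new cell $c'$ satisfies
$M(c')\le d^6q(c)$ with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
Let $K=4/\xi$, and write $f_0=a/q(c)$, so that $\Pr[|f_0|>1]\le\rho$. Points that are
\emph{set aside} below form separate cells and count as failures.

\emph{A sparse approximation.} Take a spanner $(e_j)$ of $\lceil Kd\rceil$ random points.
Let $c_0$ be the set of points $x=\sum\lambda_j(x)e_j$ with all $|\lambda_j(x)|\le2d$, and
set aside the rest. Their expected mass is at most $1/K$. Let $A=\{j:|f_0(e_j)|>1\}$.
Except with probability $1/K$, we have $|A|\le2K^2\rho d$. The form
\[
f=\frac1{3d^2}\sum_{j\in A}f_0(e_j)\lambda_j
\quad\text{satisfies}\quad|f_0-3d^2f|\le2d^2\ \text{ on }c_0 .
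\]
For every index set of size at most $2K^2\rho d$, apply Lemma~\ref{lem:net} on $c_0$ to
those coordinates $\lambda_j$, with thresholds $\pm1$ and $\pm5d$. Keep the listed forms
$f'$ with $\Pr_c[x\in c_0,\ |f'(x)|>1]\le2\rho$. On $c_0$, the inequality $|f_0|\le1$
implies $|f|\le1$, and $|f_0|>17d^3$ implies $|f|>5d$. So the form $f'$ that matches $f$ is
kept. Outside a set of mass $d^{-41}$, it satisfies the same two implications.

\emph{Reduction to few dimensions.} Let $(f_j)$ be a spanner of the kept forms. Split $c_0$
according to $A(x)=\{j:|f_j(x)|>1\}$. Set aside the points with $|A(x)|>2K\rho d$, which
have mass at most $1/K$. On each remaining part, $|f'-\psi|\le2d$, where $\psi$ is a linear
form in the coordinates $(f_j(x))_{j\in A(x)}$. Apply Lemma~\ref{lem:cut} to these
coordinates. Outside the exceptional set, $|f_0|\le1$ implies $|\psi|<3d$, and
$|f_0|>17d^3$ implies $|\psi|>3d$. Apart from the failures already counted, the probability
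that $|f_0(x)|\le1$ while a partner has $|f_0|>17d^3$ is therefore $O(d^{-40})$.

\emph{Trimming.} In each cell take a spanner of $d^2$ random points. Set aside the points
that are not combinations of it with coefficients in $[-2d,2d]$. This loses expected mass
at most $1/d$. With probability at least $1-3/K-\rho-o(1)\ge1-\xi$, the point $x$ is never
set aside and all $d^2$ points sampled in its cell have $|f_0|\le17d^3$. Then
$|f_0|\le34d^5$ throughout its final cell, and $M(c')\le68d^5q(c)$.
\end{proof}

\section{Analysis of a single scale}\label{app:one}

\begin{lemma}\label{lem:one}
Fix $\eps_0>0$. Consider a population in $\R^d$ with weights at least $n^{-2}$. Suppose
$|a|\le R$ on it, and let $Rd^{-200}\le\sigma\le R$. Call a cell \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\Pr[|a|\le r]\le\frac{4(r+\sigma)}{\|a\|_2}+\eps_0\quad\text{for all }r\ge0,
\end{equation}
where the probability and the norm are taken in the cell. There is a guided partition of
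cost $\tO(d^{0.8})$ that leaves expected mass at most $1/d$ in cells that are not diffuse.
\end{lemma}

\begin{proof}
Let $Z=a(x)+\sigma G$, where $G$ is an independent standard Gaussian. Fix an even $J\ge4$
and $\delta>0$. Call a cell \emph{final} if the cumulants of $Z$ on it satisfy
$|\kappa_j(Z)|\le\delta\|Z-\E Z\|_J^j$ for $3\le j\le J$. Constants in this proof may
depend on $J$.

\paragraph{Final cells are diffuse.} Center $Z$ and scale it so that $\|Z\|_J=1$. In a
final cell, its first $J$ moments are within $O(\delta)$ of those of a Gaussian with the
same variance. The $J$th moment forces that variance to be $\Omega(1)$. The Gaussian law is
determined by its moments. So for $J$ large and then $\delta$ small, $Z$ is within
Kolmogorov distance $\eps_0/4$ of the Gaussian with its mean and variance. Now return to
the uncentered $Z$. Every Gaussian $G'$, of any mean, satisfies
$\Pr[|G'|\le s\|G'\|_2]\le2s$. Also $\Pr[|a|\le r]\le2\Pr[|Z|\le r+\sigma]$ and
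$\|Z\|_2\ge\|a\|_2$. This gives \eqref{eq:diffuse}.

\paragraph{The potential.} Let $\mathcal H=(\E Z^{i+j})_{0\le i,j\le J/2}$ and
$\Phi=\ln\det\mathcal H$. This is concave in the law of $Z$. It is unchanged by translating
$Z$, and rescaling $Z$ adds a constant to it. When $R=1$ it is at most $O(1)$. By concavity
it is at least its value for $\sigma G$, which is $-O(\log d)$. So its range has length
$O(\log d)$.

For a partition, write $A_c=\mathcal H^{-1/2}\mathcal H_c\mathcal H^{-1/2}$. Since
$\E A_c=\mathrm{Id}$, the expected decrease of $\Phi$ is
\[
\Delta=\E\bigl[\tr(A_c-\mathrm{Id})-\ln\det A_c\bigr].
\]
We need two consequences. First,
$\lambda-1-\ln\lambda=\Omega(\min\{|\lambda-1|,|\lambda-1|^2\})$. So if $\E Z=0$,
$\|Z\|_J=1$ and $\Delta\le1$, then
\begin{equation}\label{eq:mom}
\E\bigl|\E[Z^i\mid c]-\E Z^i\bigr|=O(\sqrt\Delta)\qquad(i\le J).
\end{equation}
Second, express $A_c$ in the basis of orthonormal polynomials of $Z$. Its leading block is
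$\bigl(\begin{smallmatrix}1&m\\m&m^2+v\end{smallmatrix}\bigr)$, where $m$ and $v$ are the
conditional mean and variance of the standardized $Z$. By Fischer's determinant inequality,
the integrand of $\Delta$ is at least that of this block, which is $m^2+v-1-\ln v\ge m^2$.
Thus
\begin{equation}\label{eq:var}
\Delta\ge\Var(\E[Z\mid c])/\Var Z .
\end{equation}

Take a cell that is not final. By Lemma~\ref{lem:iter}, it suffices to find a protocol
whose cost is $O(d^{0.8})$ times its expected $\Delta$. Apply an affine map so that $x$ has
mean zero and identity covariance on its span, whose dimension is at most $d$. Center $Z$
and scale it so that $\|Z\|_J=1$. We continue to write $w\cdot x$ for the part of $Z$ that
depends on $x$. Then $|w|\le\|w\cdot x\|_J\le1$. Fix $j\in[3,J]$ with
$|\kappa_j(Z)|>\delta$. Put
\[
t=d^{-0.2},\qquad \zeta=\text{a small constant},\qquad
\hat x=\sqrt t\,x+g,\quad g\sim N(0,\mathrm{Id}).
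\]
Let $K$ be the average, over $\hat x$, of the $j$th cumulant tensor of the law of $x$ given
$\hat x$.

\paragraph{First protocol: send a noisy copy.} Call $x$ \emph{far} if $|x|^2>d/\zeta$. Far
points have mass at most $\zeta$, and they form one cell. Let $k=td/\zeta$. The coins
contain $\lceil de^k\rceil$ standard Gaussian vectors. A point that is not far accepts such
a vector $g'$ with probability
$\min\{1,\exp(\sqrt t\,x\cdot g'-t|x|^2/2-k)\}$. It sends the index of the first accepted
vector, or reports that there is none. Under $N(\sqrt t\,x,\mathrm{Id})$, the
log-likelihood ratio exceeds $k$ with probability at most $e^{-k/8}$. Hence the accepted
vector has this law up to total variation $o(1)$. The cost is $O(d^{0.8})$.

If the expected $\Delta$ is at least $\zeta$, we are done. Suppose it is smaller. By
\eqref{eq:mom}, $\E[(1+Z^J)\mathbf 1_{\text{far}}]=O(\sqrt\zeta)$. For $i\le J$, let
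$\chi(\hat x)$ be the sign of $\E[Z^i\mid\hat x]-\E Z^i$. Replacing $\hat x$ by the accepted
vector, and $\chi$ by $0$ when there is none, changes $\E[(Z^i-\E Z^i)\chi]$ by
$O(\sqrt\zeta)$. Given the coins, the accepted vector is a function of the cell. So
\eqref{eq:mom} gives
\[
\E\bigl|\E[Z^i\mid\hat x]-\E Z^i\bigr|=O(\sqrt\zeta)\qquad(i\le J).
\]
A cumulant is a polynomial in the moments. It is therefore Lipschitz on the event that all
these differences are at most $1$. The complementary event has probability $O(\sqrt\zeta)$,
and there we use $|\kappa_j(Z\mid\hat x)|=O(1+\E[Z^J\mid\hat x])$. It follows that
$\E|\kappa_j(Z\mid\hat x)-\kappa_j(Z)|=O(\sqrt\zeta)$. Independent Gaussian noise does not
affect cumulants of order three or more. So for small $\zeta$,
\begin{equation}\label{eq:signal}
|K(w,\dots,w)|\ge\delta/2 .
\end{equation}

\paragraph{The tensor is small.} Let $K[w^i]$ denote $K$ with $w$ inserted in $i$ slots. We
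claim that
\begin{equation}\label{eq:frob}
\|K[w^i]\|_F^2=O(t^{-(j-i)})\quad(1\le i<j),
\qquad
\|K\|_F^2=O(d\,t^{-(j-1)}).
\end{equation}
The posterior reweights $x$ by $\exp(\sqrt t\,x\cdot\hat x-t|x|^2/2)$. Differentiating a
posterior cumulant in $\hat x$ therefore gives $\sqrt t$ times the next one. Let
$k_i(\hat x)=\kappa_i(w\cdot x\mid\hat x)$, and let $\mathrm{He}_r$ be the Hermite tensor
of order $r$. Gaussian integration by parts in $g$ gives
\[
K[w^i]=t^{-(j-i)/2}\,\E\bigl[k_i(\hat x)\,\mathrm{He}_{j-i}(g)\bigr].
\]
We have $|k_i|=O(\E[|w\cdot x|^i\mid\hat x])$ and $i\le J-1$, so
$\|k_i\|_{J/(J-1)}=O(1)$. For a tensor $T$ of unit Frobenius norm,
$\langle T,\mathrm{He}_{j-i}(g)\rangle$ is a polynomial of degree less than $J$ with $L_2$
norm $O(1)$. By Gaussian hypercontractivity, its $L_J$ norm is $O(1)$. H\"older's
inequality gives the first bound. In the same way,
\[
K=t^{-(j-1)/2}\,\E\bigl[\E[x\mid\hat x]\otimes\mathrm{He}_{j-1}(g)\bigr].
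\]
Bessel's inequality in each coordinate, with $\E|\E[x\mid\hat x]|^2\le d$, gives the second
bound.

\paragraph{Second protocol: sharpen a sketch.} The guide announces $j$. Let
$m=\lceil d^{0.6}\rceil$. For $m$ shared Gaussian vectors $g_l$, the guide sends the signs
of $w\cdot g_l$. The vector
\[
w'=\sqrt{\pi/2}\;\frac{|w|}m\sum_l\sign(w\cdot g_l)\,g_l
\]
has mean $w$ and covariance at most $(2/m)\mathrm{Id}$. The point knows it up to a positive
scalar. Make $j-1$ independent sketches of this kind.

The weights are at least $n^{-2}$, so $|x|\le n\sqrt d$. Averaging over $\mathrm{poly}(n,d)$
shared samples of $\hat x$ therefore gives an unbiased estimate $K'$ of $K$ with
$\E\|K'-K\|_F^2\le1$. Put $u=K'(w'_1,\dots,w'_{j-1},\cdot)$. Then
$\E[u\cdot w]=K(w,\dots,w)$. Expand each sketch as $w$ plus its error. Cross terms vanish by
independence, so \eqref{eq:frob} gives
\[
\E|u|^2=O\Bigl(1+\sum_{i=1}^{j-1}t^{-1}(tm)^{-(j-1-i)}+d\,(tm)^{-(j-1)}\Bigr)=O(1/t).
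\]
Here we used $tm\ge d^{0.4}$ and $j\ge3$. By Cauchy--Schwarz and \eqref{eq:signal},
$\E[(u\cdot w)^2/|u|^2]=\Omega(t)$, where the ratio is $0$ if $u=0$.

Let $s=u\cdot x/|u|$, which has variance $1$. The point sends $\tilde s$, which is $s$
rounded toward zero to a multiple of $1/d$ if $|s|\le d$, and is $0$ otherwise. Then
$\|\tilde s\|_2\le1$ and $\|s-\tilde s\|_{4/3}\le2d^{-1/2}$. Since $\|Z\|_4\le1$, we get
$|\E Z\tilde s|\ge|u\cdot w|/|u|-2d^{-1/2}$. By \eqref{eq:var},
$\Delta\ge(\E Z\tilde s)^2$, whose expectation is $\Omega(t)$. The cost is $O(m)$, and
$m/t=O(d^{0.8})$.
\end{proof}

\section{Analysis of many scales}\label{app:many}

We now prove Theorem~\ref{thm:main}.

\paragraph{Bounded weights.} We may assume that $|a|\le2^B$ on the list, where
$B=\mathrm{poly}(d)$. To see this, let $m=\lceil\sqrt{C_0n}\rceil+1$. Consider the vectors
$w'$ such that $|w'\cdot x|\le1$ on inliers and
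$\sign(w\cdot x)\,w'\cdot x\ge\min\{m,\lfloor|w\cdot x|\rfloor\}$ on the other points. This
rational polyhedron contains $w$, so it contains a vector $w'$ with $\mathrm{poly}(d)$
bits. On a set that is clean for $w'$ we have $|w'\cdot x|<m$, and hence
$|w\cdot x|\le|w'\cdot x|+1$. Such a set is clean for $w$ with constant $2C_0+2$.

\paragraph{The potential.} Let $Y(x)=\lfloor\log_2\ba(x)\rfloor\in\{0,\dots,B\}$ and
$C_0=(16/\eps)^2$. Call a cell \emph{final} if it is clean or if at most an $\eps$ fraction
of it consists of inliers. Let $\Phi(c)=0$ for final cells, and $\Phi(c)=1+H(Y\mid c)$ for
the others.

\begin{lemma}\label{lem:phase}
Every cell that is not final has a guided partition whose cost is $\tO(d^{0.96})$ times the
expected decrease of $\Phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range of $\Phi$ is $O(\log d)$. By Lemmas~\ref{lem:phase} and~\ref{lem:iter}, a guided
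partition of cost $\tO(d^{0.96})$ leaves expected mass at most $\eps$ in cells that are not
final. The expected mass of inliers outside clean cells is then at most $2\eps$. Eliminate
the guide as in Section~\ref{sec:setup}, and rescale $\eps$.
\end{proof}

The rest of this appendix proves Lemma~\ref{lem:phase}. We treat the given cell as the
whole population. A partition $\cP$ lowers $\Phi$ by at least $I(Y;\cP)$ plus the mass of
its final cells. The parameters are
\[
\rho=d^{-0.16},\quad T=\lceil d^{0.12}\rceil,\quad\nu=1/T,\quad
\xi=10^{-3},\quad\iota=(\xi/400)^2,\quad\eps_0=\min\{\eps/2,0.01\}.
\]
Let $\tau$ be the least power of two with $\Pr[\ba\ge\tau]\le1/100$. Call $x$ \emph{small}
if $\ba(x)<\tau$. Whether $x$ is small depends only on $Y(x)$.

\subsection{A chain of partitions}

Let $\cP_0$ be the trivial partition. Round $i=1,\dots,T$ has three steps.
\begin{enumerate}
\item \emph{Push.} Apply Lemma~\ref{lem:push} to every cell of $\cP_{i-1}$, obtaining
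$\cP_i'$.
\item \emph{Estimate the scale.} The coins select $\lceil1/\rho\rceil$ independent random
cells $c$ of $\cP_i'$, and the guide announces $M(c)$ for each. The rescaled sets $c/M(c)$
are the \emph{reference groups}. Note that $|a|\le1$ on them.

For every cell $c\in\cP_i'$ and every $u\in\{2,4,\dots,2^{B+1}\}$, compute a spanner of the
reference groups together with the group $c/u$, presenting the groups in random order. Let
$u(c)$ be the least $u$ for which at most $\rho d/\xi$ spanner vectors come from $c/u$.
Expand $x/u(c)$ in that spanner, and let $v(x)$ be the part contributed by the reference
groups. Then on $c$,
\begin{equation}\label{eq:decomp}
a(x)=u(c)\,w\cdot v(x)+\psi(x),\qquad|w\cdot v(x)|\le2d,
\end{equation}
where $\psi$ is a linear form in the at most $\rho d/\xi$ remaining coefficients.
\item \emph{Cut.} Apply Lemma~\ref{lem:cut} to those coefficients in each cell, obtaining
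$\cP_i$. If no $u$ qualified, put $u(c)=\infty$ and leave $c$ uncut.
\end{enumerate}
The guide's announcements are the same for all points and total $\tO(T/\rho)=\tO(d^{0.28})$
bits. Given them, a point can compute the whole chain without speaking. Revealing its cell
of $\cP_T$ would cost $\tO(T\rho d)=\tO(d^{0.96})$ bits.

For a random point, let $c_i$ be its cell in $\cP_i$, and let $q_i=q(c_i)$. Let $M_i$ and
$u_i$ be the values of $M$ and $u$ on its cell in $\cP_i'$. The sequence $M_i$ is
nonincreasing.

\subsection{Two cases in which the chain is revealed}

\paragraph{Case 1: $\E I(Y;\cP_T)\ge\iota$.} The point reveals $c_T$. This lowers $\Phi$ by
a constant at cost $\tO(d^{0.96})$.

\medskip
From now on, assume $\E I(Y;\cP_T)<\iota$. By the inequalities of Pinsker and Markov, for
each $i$,
\begin{equation}\label{eq:pinsker}
\Pr\bigl[\text{the law of $Y$ on $c_i$ is within $1/200$ of its overall law}\bigr]
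\ge1-\xi/2,
\end{equation}
where the distance is total variation.

\paragraph{Case 2: $\Pr[M_T\le d^{100}\tau]\ge\xi$.} Call $x$ \emph{exposed} if
$\ba(x)\ge d^{-101}M(c_T)$. Since $\Pr[\ba\ge\tau/2]>1/100$, \eqref{eq:pinsker} shows that
exposed points have expected mass at least $\xi/400$.

The point reveals $c_T$. We then apply Lemma~\ref{lem:one} in that cell with $R=M(c_T)$ and
$\sigma=d^{-103}R$. Expected mass at least $\xi/800-1/d$ ends in diffuse cells of which at
least a $\xi/800$ fraction is exposed. We claim that all these cells are final.

If $R\le d^{102}$, then $\sigma\le1$. Either the cell is clean, or \eqref{eq:diffuse} bounds
its fraction of inliers by $8/\sqrt{C_0}+\eps_0\le\eps$. If $R>d^{102}$, exposed points have
$|a|\ge d^{-101}R\ge d\max\{1,\sigma\}$. Then \eqref{eq:diffuse} bounds the fraction of
inliers by $O(1/d)+\eps_0\le\eps$. So again $\Phi$ drops by a constant at cost
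$\tO(d^{0.96})$.

\subsection{Regular rounds}

Assume from now on that Case 2 also fails. Call round $i$ \emph{regular} for $x$ if:
\begin{itemize}\itemsep0em
\item[(R1)] $M_i\le d^6q_{i-1}$;
\item[(R2)] $u_i\le M_i$;
\item[(R3)] at least half of $c_i$ is small;
\item[(R4)] at most a $\rho/2$ fraction of $c_i$ has $|a|\ge\max\{4\tau,9du_i\}$;
\item[(R5)] $M_T>d^{100}\tau$.
\end{itemize}
Each round is regular with probability at least $1-5\xi$. For (R1), (R3) and (R5), use
Lemma~\ref{lem:push}, \eqref{eq:pinsker} and the failure of Case 2.

For (R2), take $u=M(c)$ for a random cell $c$. The group $c/u$ and the reference groups are
iid and randomly ordered. So the expected number of spanner vectors from $c/u$ is at most
$\rho d$, and Markov's inequality applies.

For (R4), suppose $u_i<\infty$ and put $r=\max\{4\tau,9du_i\}$. By \eqref{eq:decomp},
$|a-\psi|<r/4$. So small points have $|\psi|<r/2$, and points with $|a|\ge r$ have
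$|\psi|>r/2$. In a cell where (R3) holds and (R4) fails, one of the thresholds $\pm r/2$
separates a point from its partner with probability at least $\rho/4$. By
Lemma~\ref{lem:cut}, such cells have expected mass $O(d^{-40}/\rho)$.

Suppose rounds $i$ and $i+1$ are regular. Then $q_i\ge d^{-6}M_{i+1}>d^{94}\tau$. More than
a $\rho$ fraction of $c_i$ has $|a|\ge q_i$, so (R4) forces $q_i<9du_i$. Hence
\begin{equation}\label{eq:layer}
d^{92}\tau\le u_i<\infty,\qquad\Pr_{c_i}\bigl[q_i\le|a|<9du_i\bigr]\ge\rho/2 .
\end{equation}
Say that the chain \emph{stalls} at $i$ if these two rounds are regular and
$q_i\ge d^{-20}u_i$. If they are regular and the chain does not stall, then
\begin{equation}\label{eq:drop}
M_{i+1}\le d^6q_i\le d^{-14}M_i .
\end{equation}

\subsection{A heavy layer}

\paragraph{Case 3: for some $i<T$, the chain stalls at $i$ with probability at least $\xi$.}
The guide announces $i$ and $\tau$, in addition to its announcements for the chain. The
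point does not reveal its cell.

Form the population of pairs $(x,x')$, where $x'$ is a partner of $x$ in $\cP_i$. Its
weights are at least $n^{-2}$. Represent a pair by the vector $v(x)-v(x')$ from round $i$
if $d^{92}\tau\le u_i<\infty$, and by $0$ otherwise. Let $z$ be the inner product of $w$
with this vector. Then $|z|\le4d$.

By Lemma~\ref{lem:cut}, except with probability $d^{-8}$, no multiple of $d^{-30}u_i$ in
$[-12du_i,12du_i]$ separates $\psi(x)$ from $\psi(x')$. Suppose this holds,
$d^{92}\tau\le u_i<\infty$, and both points have $|a|\le9du_i$. Then both have
$|\psi|\le11du_i$, so \eqref{eq:decomp} gives
\[
\bigl|z-(a(x)-a(x'))/u_i\bigr|\le d^{-30}.
\]
We apply this twice: first to two small points, and then to a point of the layer in
\eqref{eq:layer} and a small partner, in a cell where the chain stalls. This gives
\begin{equation}\label{eq:pair}
\Pr\bigl[|z|>d^{-29},\ x\text{ and }x'\text{ both small}\bigr]\le d^{-8},
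\qquad
\Pr\bigl[|z|\ge d^{-21}\bigr]\ge\xi\rho/4-d^{-8}.
\end{equation}

Apply Lemma~\ref{lem:one} to the population of pairs, with $R=4d$ and $\sigma=d^{-29}$. Call
a cell of pairs \emph{loud} if it is diffuse and has $\|z\|_2\ge d^{-23}$. By Markov's
inequality, cells with $\|z\|_2<d^{-23}$ contain at most $d^{-4}$ of the mass with
$|z|\ge d^{-21}$. So by \eqref{eq:pair}, loud cells have expected mass at least
$\xi\rho/5$. By \eqref{eq:diffuse}, at most a $0.02$ fraction of any loud cell has
$|z|\le d^{-29}$.

Now we define the protocol on the original population. Independent coins assign a partner
$x'$ to each point $x$. The point runs the protocol for pairs twice, as $(x,x')$ and as
$(x',x)$, with the same coins and the same guide strategy. Let $\mathcal L$ be the event
that at least one run ends in a loud cell, and let $\lambda=\Pr[\mathcal L]\ge\xi\rho/5$.
Then $\Pr[\mathcal L,\ |z|\le d^{-29}]\le0.04\lambda$. The event $\mathcal L$ is symmetric
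in $x$ and $x'$, so \eqref{eq:pair} yields
\[
\Pr[\mathcal L,\ x\text{ is not small}]\ge0.48\lambda-d^{-8}.
\]
Given the coins, $\mathcal L$ is determined by the transcript. If $Y$ were independent of
the transcript, this probability would be at most $\lambda/100$. By (I1), the expected
information is $\Omega(\rho)$. The cost is $\tO(d^{0.8})$, and $d^{0.8}/\rho=d^{0.96}$.

\subsection{Many light layers}

\paragraph{Case 4: none of the above holds.} We first identify many layers at different
scales, and then give one test for all of them.

\paragraph{Good cells.} For $2\le i\le T-2$, let $G_i$ be the event that rounds
$i-1,\dots,i+2$ are regular, that the chain stalls at neither $i-1$ nor $i+1$, and that
\begin{equation}\label{eq:mass}
\Pr_{x'}\bigl[M_{i+2}\le\ba(x')<M_{i-1}\bigr]\le\nu,
\qquad
\Pr_{x'\sim c_i}\bigl[\ba(x')\ge M_{i+2}\bigr]\le\nu .
\end{equation}
In the first probability, $x'$ is drawn from the whole population. These first
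probabilities sum over $i$ to at most $3\Pr_{x'}[\ba(x')\ge M_T]$. By (I2), this has
expectation at most $3\iota$. By (I2) applied within $c_i$, the second probability has
expectation at most $\E I(Y;\cP_{i+2}\mid\cP_i)$. By the chain rule, these sum to at most
$2\iota$. So \eqref{eq:mass} fails for at most $5\iota T$ indices in expectation. For a
uniformly random $i\in[T]$, the event $G_i$ is therefore defined and holds with probability
at least $1-23\xi$.

Call a cell $c\in\cP_i$ \emph{good} if $G_i$ holds for at least half of it. For random $i$,
a random cell is good with probability at least $1-46\xi$. A \emph{hit} of a good cell is a
point in it with $q_i\le|a|<9du_i$. By \eqref{eq:layer}, the hits form at least a $\rho/2$
fraction of the cell. On $G_i$, (R1), (R2) and \eqref{eq:drop} give
\begin{equation}\label{eq:sep}
M_{i+2}\le d^{-8}q_i,\qquad18du_i\le M_{i-1}.
\end{equation}
Define the \emph{window} of a scale $u$ by
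\[
\mathrm{Win}(u)=\bigl\{k\in\{0,\dots,B\}:2^k<9du\ \text{ and }\
\Pr[2^k\le2^Y<9du]\le\nu\bigr\},
\]
and let $\mathrm{Win}(\infty)=\emptyset$. Every window has probability at most $\nu$. By
\eqref{eq:mass} and \eqref{eq:sep}, every hit has $Y\in\mathrm{Win}(u_i)$.

\paragraph{A point is rarely a hit many times.} Let $\ell=\lceil\log_2(2(B+1)d^2)\rceil$,
and fix the chain. Say that $c\in\cP_i$ \emph{threatens} a value $k$ if at least half of
$c$ lies in cells of $\cP_{i+2}$ that contain no point with $Y=k$. By \eqref{eq:sep}, a good
cell threatens the value of each of its hits.

Fix $k$ and a parity for $i$. Each time a random point is in a cell that threatens $k$, its
cell two rounds later omits $k$ with conditional probability at least $1/2$. So the
probability of meeting $\ell$ such threats and still ending in a cell that contains $k$ is
at most $2^{-\ell}$. A point's cell always contains the point's own value. A union bound
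over $k$ and the two parities gives
\begin{equation}\label{eq:mult}
\Pr[x\text{ is a hit in at least }2\ell\text{ rounds}]\le d^{-2}.
\end{equation}

\paragraph{The protocol.} Put
\[
\gamma=\frac{T\rho}{36\ell},\qquad r=\lfloor\xi T\rfloor,\qquad
m=\Bigl\lceil\frac d{r\xi\gamma}\Bigr\rceil=\tO(d^{0.92}).
\]
Note that $\nu\le\xi\gamma$. A \emph{random group} is formed by choosing a uniform
$i\in[T]$, a random cell of $\cP_i$, and $r+1$ iid points of that cell. The coins select $m$
independent random groups $\mathcal G$. The guide makes its announcements for the chain and
announces $M(\mathcal G)$ for each group. Let $E$ be the union of the sets
$\mathcal G/M(\mathcal G)$. Then $|a|\le1$ on $E$.

For each $i$ and each $c\in\cP_i$, the coins also select a set $F$ of $r$ iid points of
$c$. For $s\in\{2,4,\dots,2^{B+1}\}$, let
\[
A_s=\bigl\{x\in c:x\notin d\cdot\mathrm{conv}(\pm F\cup\pm sE)\bigr\}.
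\]
These sets shrink as $s$ grows, and they can be computed by linear programming. The
\emph{alarm set} of $c$ is the first $A_s$ that has mass at most $\gamma$ in $c$. It is
empty if there is no such $s$. For each $i$, the point sends $u_i$ and says whether it lies
in the alarm set of $c_i$. It does not reveal $c_i$. The total cost is $\tO(d^{0.92})$.

\paragraph{Hits raise alarms.} Let $s^*(c)$ be the least power of two with
$\Pr_c[\ba\ge s^*]\le\nu$. Choose $i$ and $c$ at random, and let $x'$ be a fresh point of
$c$. Then $\mathcal G=F\cup\{x'\}$ is one more independent random group.

Take a maximum-volume basis of all $m+1$ normalized groups, breaking ties at random. All
positions in all groups are symmetric. So the basis contains the normalized $x'$ with
probability at most $d/(mr)\le\xi\gamma$. If it does not, then
$x'\notin A_{M(\mathcal G)}$. Moreover, $M(\mathcal G)\le s^*$ whenever $\ba<s^*$ on
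$\mathcal G$. Hence
\[
\Pr\bigl[\ba<s^*\text{ on }F,\ x'\in A_{s^*}\bigr]\le\xi\gamma+\nu\le2\xi\gamma .
\]
Also, $\ba<s^*$ on $F$ except with probability $r\nu\le\xi$. Call $c$ \emph{successful} if
$\ba<s^*$ on $F$ and $A_{s^*}$ has mass at most $\gamma$ in $c$. By Markov's inequality, $c$
is successful with probability at least $1-3\xi$.

In a successful cell, the alarm set contains $A_{s^*}$, so every point outside it has
$|a|\le ds^*$. In a good cell, \eqref{eq:mass} and \eqref{eq:sep} give
$s^*\le d^{-8}q_i$. So in a cell that is both good and successful, every hit raises an
alarm.

\paragraph{The information gained.} Let $\mathcal E$ be the event that, for some $i$, the
point raises an alarm in round $i$ and has $Y\in\mathrm{Win}(u_i)$. This is an event about
$Y$ and the transcript. For random $i$, a random cell is good and successful with
probability more than $1/2$. So the expected number of rounds in which $x$ is a hit of such
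a cell is at least $T\rho/4$. By \eqref{eq:mult},
\[
\Pr[\mathcal E]\ge\frac{T\rho/4-Td^{-2}}{2\ell}\ge\frac{T\rho}{9\ell}=4\gamma .
\]
If $Y$ were independent of the transcript, $\mathcal E$ would have probability at most
$T\gamma\nu=\gamma$. By (I1), the expected information is at least $2\gamma$, which is
$\Omega(d^{-0.04}/\log d)$. The cost is $\tO(d^{0.92})$, so the ratio is again
$\tO(d^{0.96})$. This completes the proof of Lemma~\ref{lem:phase}.\qed

\end{document}
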